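# Neural Collapse in Deep Equilibrium Models: A Sharp Threshold and Arbitrary Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Shi compared a linear Deep Equilibrium Model (DEQ) with an explicit linear layer through Neural Collapse ($\mathcal{NC}$). They argued that, for two class sizes and under a hypothesis on the learned features, the DEQ lies closer to a simplex equiangular tight frame (ETF). We prove a quantitative comparison for arbitrary class sizes, with no hypothesis on the minimizer. Let $K$ be the number of classes and let $\rho<1$ bound the Frobenius norm of the layer. On balanced data, the ETF ceases to be optimal for the DEQ at $\rho=(2+o(1))/\sqrt K$, over a wide range of norm budgets. On imbalanced data with $\rho$ below this threshold, the DEQ approaches the ETF as the budget grows, at a rate that we determine up to constants for large $K$. The explicit layer stays a constant distance away for $K\ge6$. Finally, for every $\rho<1$ and large budgets, the DEQ features have effective rank polynomial in $K$, while the explicit features always have effective rank $O(\log K)$.

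## 1 Introduction

A Deep Equilibrium Model [2] defines its output as the solution of a fixed-point equation. One can ask whether such a layer changes the geometry of the learned representation. Neural Collapse [3] supplies a reference geometry for this question: each class shrinks to a point, and these points form a regular simplex aligned with the classifier.

Sun and Shi [1] studied the question in the layer-peeled model [4]. Their Theorem 3.1 asserts collapse for both layers on balanced data. Their Theorem 4.1 treats one majority size and one minority size. It asserts that the DEQ is closer to the ETF, provided every entry of the Gram matrix of the learned backbone features lies in a prescribed interval. It does not say when a minimizer meets this hypothesis, or how close either model comes to the ETF.

We characterize the minimizers of both models through their logits and compare them under conditions on the problem parameters alone. The contributions are as follows.

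- **Exact reduction.** The DEQ problem is cross-entropy minimization under the constraint $\|Z\|_*-\rho\|Z\|_F\le b$ on the logits (Proposition 2.1).
- **Balanced data.** We locate the threshold $\rho\approx2/\sqrt K$ for exact collapse, including its constant (Theorem 3.2).
- **Arbitrary imbalance.** We give rates for $\mathcal{NC}2$ and $\mathcal{NC}3$ in the DEQ, with a matching lower bound for $\mathcal{NC}2$, and a constant gap for the explicit layer (Theorem 4.1).
- **Every $\rho<1$.** We prove an exponential separation between the effective ranks of the two models (Theorem 4.2).

## 2 Background and related works

There are $K\ge2$ classes of sizes $n_1,\dots,n_K$, and the feature dimension is $D\ge K$. Write
$$N=\sum_kn_k,\quad \pi_k=\frac{n_k}N,\quad R=\frac{\max_kn_k}{\min_kn_k},\quad \kappa=K-1,\quad S=I_K-\tfrac1K\mathbf 1\mathbf 1^T.$$
Let $\omega$ be the standard deviation of $\log n_k$ for $k$ uniform in $\{1,\dots,K\}$. For a matrix $Z$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put $\|Z\|_p=(\sum_i\sigma_i^p)^{1/p}$, $\|Z\|_*=\|Z\|_1$ and $|Z|=(Z^TZ)^{1/2}$.

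### 2.1 Deep Equilibrium Models

As in [1], a head with weight $A\in\mathbb R^{D\times D}$ maps a backbone feature $h^0$ to $h=\Phi h^0$. The explicit head has $\Phi=A$. The DEQ head solves $h=Ah+h^0$, so $\Phi=(I-A)^{-1}$.

Norm control on a product of matrices is known to induce a Schatten quasi-norm [5]. Related costs for linear residual networks appear in [6, 7]. The difference of the nuclear and Frobenius norms, which we derive for the DEQ, has been used as a hand-designed surrogate for rank [8].

### 2.2 Neural Collapse

Let $W\in\mathbb R^{K\times D}$ be the classifier and $\bar H\in\mathbb R^{D\times K}$ the matrix of class means of the output features. Property $\mathcal{NC}1$ says that every feature equals its class mean. For the other properties we use the metrics of [1, Appendix A], with the ETF scaled to unit norm:
$$\mathcal{NC}2=\left\|\frac{\bar H^T\bar H}{\|\bar H^T\bar H\|_F}-\frac S{\sqrt\kappa}\right\|_F,\qquad \mathcal{NC}3=\left\|\frac{W^T}{\|W\|_F}-\frac{\bar H}{\|\bar H\|_F}\right\|_F.$$
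We also use the effective rank $\operatorname{er}=\operatorname{tr}(S\bar H^T\bar H)^2/\|\bar H^T\bar H\|_F^2$. It satisfies
$$(\mathcal{NC}2)^2=2-2\sqrt{\operatorname{er}/\kappa}.\tag{1}$$

Extra explicit layers can make collapse suboptimal [9]. For cross-entropy and one extra linear layer, Garrod and Keating [10] proved this for $K\ge6$, using a cross-polytope that we borrow. They also prove suboptimality results under imbalance. Garrod, Keating and Thrampoulidis [11] treat the max-margin problem. Both papers describe the rank of optimal solutions as the depth tends to infinity, whereas our rank bound needs only one layer. For residual networks, collapse becomes optimal in the large-depth limit [12].

### 2.3 Layer-peeled model under balanced and imbalanced conditions

With $\mathcal L$ the cross-entropy loss and $0<\rho<1$, we study
$$\min_{W,A,H^0}\ \frac1N\sum_{k,i}\mathcal L(W\Phi h^0_{k,i},y_k)\quad\text{s.t.}\quad \|A\|_F\le\rho,\quad \frac{\|W\|_F^2}K\le E_W,\quad \frac1K\sum_k\frac1{n_k}\sum_i\|h^0_{k,i}\|^2\le E_H.\tag{2}$$
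The choice in [1] is $\rho=E_H$. For the DEQ we also allow $\rho=0$, which gives the model of [4]. "Minimizer" always means global minimizer.

Under imbalance, minority classes merge when $R\to\infty$ at a fixed budget [4]. The geometry under a feature penalty that weights all samples equally is studied in [13, 14]. Reweighting the loss restores collapse for normalized features [15]. Problem (2) keeps the unweighted loss and the class-averaged budget of [1, 4].

Define
$$b=K\sqrt{E_WE_H},\qquad s=\frac b{\kappa-\rho\sqrt\kappa},\qquad L(Z)=\sum_k\pi_k\Big(\log\sum_je^{Z_{jk}}-Z_{kk}\Big),$$
$$G_{\rm DEQ}(Z)=\|Z\|_*-\rho\|Z\|_F,\qquad G_{\rm EX}(Z)=\|Z\|_{2/3}/\rho .$$
Since $G_{\rm DEQ}(sS)=b$, the next result shows that $s$ is the largest margin the DEQ can reach with ETF logits.

**Proposition 2.1 (Exact reduction).** *For either head and any class sizes, the value of (2) is $L^\star=\min\{L(Z):G(Z)\le b\}$. Every minimizer satisfies $\mathcal{NC}1$, and its logits $Z=W\bar H$ satisfy $L(Z)=L^\star$, $G(Z)=b$ and $SZ=Z$. If $Z=U\operatorname{diag}(\sigma)V^T$ is a compact SVD, then*
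$$W=\alpha\,U\operatorname{diag}\big(\sqrt{\sigma_i/\tau_i}\big)Q^T,\qquad \bar H=\alpha^{-1}Q\operatorname{diag}\big(\sqrt{\sigma_i\tau_i}\big)V^T,\tag{3}$$
*where $Q^TQ=I$, $\alpha=(E_W/E_H)^{1/4}$, and*
$$\tau_i^{\rm DEQ}=\frac1{1-\rho\sigma_i/\|Z\|_F},\qquad \tau_i^{\rm EX}=\frac{\rho\,\sigma_i^{1/3}}{(\sum_j\sigma_j^{2/3})^{1/2}}.$$

**Remark 2.2 (Placement of the budget).** The programs displayed in [1] impose $E_H$ on the output of the head, while the proofs there also apply it to $h^0$. If only the output is constrained, both heads can produce every admissible output. They then have the same optimal pairs $(W,\bar H)$, those of our case $\rho=0$, and no strict comparison is possible. If both are constrained, the DEQ is again the case $\rho=0$, and the explicit problem is (2). Our results therefore cover all three readings.

**Definition 2.3.** The parameters are in the *collapse regime* if either

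- **(a)** $K\ge3$, $\rho\sqrt K\le1/6$ and $s\ge\log K+10(1+\log R)$; or
- **(b)** for some fixed $x<2$, we have $K\ge K_x$, $\rho\sqrt K\le x$ and $s\ge\log K+T_x(1+\log R)$.

Here $K_x\ge16$ and $T_x\ge10$ depend only on $x$ and are chosen in Appendix C.2. In statements about this regime, $C,c>0$ are absolute constants in case (a) and depend only on $x$ in case (b).

## 3 Comparison under balanced setting

In this section all classes have the same size.

### 3.1 $\mathcal{NC}$ in explicit neural networks

The following is a quantitative form of the suboptimality result of [10].

**Proposition 3.1.** *For $K\ge6$ and all budgets, every explicit minimizer has $\mathcal{NC}2>1/4$.*

### 3.2 $\mathcal{NC}$ in Deep Equilibrium Models

Put
$$\rho_+=\frac1{\sqrt{2K-3/2}-\sqrt{K-1}}=\frac{1+\sqrt2+o(1)}{\sqrt K}.$$

**Theorem 3.2 (Threshold for collapse).** *In the collapse regime, every DEQ minimizer has $Z=sS$ and satisfies:*

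- *$\mathcal{NC}1$: $h_{k,i}=\bar h_k$ for all $k,i$.*
- *$\mathcal{NC}2$: $WW^T=\frac{KE_W}{K-1}S$ and $\bar H^T\bar H\propto S$.*
- *$\mathcal{NC}3$: $\bar H$ is a positive multiple of $W^T$.*

*Conversely, for $K\ge4$, every DEQ minimizer has $\mathcal{NC}2>0$ if any of the following holds:*

1. *$s\le K$ and $\rho\sqrt K>2+4s/K$;*
2. *$\rho>\rho_+$;*
3. *$\sqrt{E_WE_H}<\rho\sqrt{K-1}$.*

Thus, when $K\to\infty$ with $s-\log K\to\infty$ and $s=o(K)$, the threshold is $\rho=(2+o(1))/\sqrt K$. The converse also shows that, in model (2), collapse cannot hold without conditions on the parameters. The proofs are in Appendices B and C.2.

## 4 Comparison under imbalanced setting

The class sizes are now arbitrary. Each statement applies to every minimizer. Limits in $s$ are taken with $K$, $\rho$ and the class sizes fixed.

**Theorem 4.1 (Neural Collapse under arbitrary imbalance).** *For $0<\rho<1$, the DEQ has strictly smaller optimal loss than the explicit head. Moreover:*

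*$\mathcal{NC}1$: It holds exactly for both heads.*

*$\mathcal{NC}2$: In the collapse regime,*
$$\mathcal{NC}2_{\rm DEQ}\le C\,\frac\omega s,\qquad\text{and}\qquad \mathcal{NC}2_{\rm DEQ}\ge c\,\frac\omega s\quad\text{if }K\ge C.$$
*For the explicit head, $\liminf_{s\to\infty}\mathcal{NC}2_{\rm EX}>1/4$ whenever $K\ge6$.*

*$\mathcal{NC}3$: In the collapse regime,*
$$\mathcal{NC}3_{\rm DEQ}\le C\,\frac{\omega}{s\sqrt K}.$$

*The restriction $\rho=O(K^{-1/2})$ is necessary: if $K\ge4$ and $\rho>\rho_+$, then $\liminf_{s\to\infty}\mathcal{NC}2_{\rm DEQ}>0$.*

For example, $\rho=0.01$ meets the condition on $\rho$ in (a) for all $3\le K\le277$. For larger $\rho$ the DEQ may fail to reach the ETF, but it remains closer to it than the explicit head.

**Theorem 4.2 (Separation for every $\rho<1$).** *Let $\Lambda=\log(2K^2R)$.*

1. *For all budgets and class sizes, $\operatorname{er}_{\rm EX}\le36(16\log K+2)$.*
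2. *For every $\rho<1$ there are $a_\rho,c_\rho>0$ such that, whenever $s\ge2\Lambda$,*
$$\operatorname{er}_{\rm DEQ}\ge c_\rho\min\{K^{a_\rho},(s/\Lambda)^2\}.$$
*For $\rho<\sqrt3/2$ one can take $a_\rho=2/3$.*

*By (1), it follows that $\mathcal{NC}2_{\rm DEQ}<\mathcal{NC}2_{\rm EX}$ whenever $K\ge C_\rho$ and $s\ge C_\rho\Lambda\sqrt{\log K}$.*

The gap in the loss partly reflects scale, since the explicit head shrinks its input. The gap in geometry does not, because part 1 holds however large a budget the explicit model receives. The proofs are in Appendix C.

## 5 Conclusion

In the layer-peeled model, a linear equilibrium head has a much weaker bias toward low rank than an explicit head. This yields exact collapse below a sharp threshold on balanced data, and quantitative collapse under arbitrary imbalance.

Some questions remain open. For $s$ of order $K$ or larger, we locate the threshold constant only within $[2,1+\sqrt2]$. We bound $\mathcal{NC}3$ for the DEQ but prove no lower bound on it for the explicit head. The results concern global minimizers of linear heads, and do not address nonlinear heads or training dynamics.

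## Appendix A. Reduction to logits and evaluation of the metrics

We use the following standard facts [16].

- (Mirsky) $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$. Also, the nuclear distance from $X$ to the matrices of rank at most $j$ is $\sum_{i>j}\sigma_i(X)$.
- (Araki–Yamagami) $\||X|-|Y|\|_F\le\sqrt2\|X-Y\|_F$.
- If $X,Y$ are symmetric and $f$ is $l$-Lipschitz on an interval containing their spectra, then $\|f(X)-f(Y)\|_F\le l\|X-Y\|_F$.

### A.1 Proof of Proposition 2.1

**Lower bound.** Let $Z=W\Phi H\ne0$ have rank $r$, and let $\varphi_1\ge\varphi_2\ge\cdots$ be the positive singular values of $\Phi$. The SVD of $\Phi$ writes $Z$ as a sum of matrices of rank at most one. By Cauchy–Schwarz, their nuclear norms $t_i$ satisfy $\sum_it_i/\varphi_i\le\|W\|_F\|H\|_F$. Also $\sum_{i>j}\sigma_i\le\sum_{i>j}t_i$ for every $j\ge0$. Since $1/\varphi_i$ is nondecreasing, summation by parts gives
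$$\sum_i\sigma_i/\varphi_i\le\|W\|_F\|H\|_F.$$
For the DEQ, Mirsky's inequality for $I-A$ and $I$ gives $\sum_i(1-1/\varphi_i)^2\le\rho^2$. For the explicit head, $\sum_i\varphi_i^2\le\rho^2$. Cauchy–Schwarz in the first case and Hölder in the second yield
$$G(Z)\le\|W\|_F\|H\|_F,\tag{4}$$
with equality only if $\varphi_i=\tau_i$ for $i\le r$.

**Attainment.** Given $Z\neq0$ with $G(Z)\le b$, choose any $Q\in\mathbb R^{D\times r}$ with orthonormal columns. Take $W$ as in (3), and collapsed backbone features with means $\alpha^{-1}Q\operatorname{diag}(\sqrt{\sigma_i/\tau_i})V^T$. Take $A=Q\operatorname{diag}(1-1/\tau_i)Q^T$ for the DEQ, and $A=Q\operatorname{diag}(\tau_i)Q^T$ for the explicit head. Since $\sum_i\sigma_i/\tau_i=G(Z)$, this point is feasible, and its loss is $L(Z)$.

Conversely, replacing features by their class means increases neither the loss nor the budget used. With (4), this shows that the value of (2) is $L^\star$.

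**Saturation.** Adding a positive multiple of $S$ strictly decreases $L$, and $G$ is continuous. Hence
$$G(Z')<b\quad\Longrightarrow\quad L^\star<L(Z').\tag{5}$$
At a minimizer, therefore, $b=G(Z)\le\|W\|_F\|\bar H^0\|_F\le b$. The class means exhaust the feature budget, which forces $\mathcal{NC}1$. Replacing $Z$ by $SZ$ preserves $L$. It strictly decreases $G$ unless $SZ=Z$, because $G$ is strictly increasing in each singular value. So $SZ=Z$.

**The factors.** For any $B\in\mathbb R^{K\times K}$, the function
$$\epsilon\mapsto\|(I+\epsilon B)W\|_F\|\bar H^0\|_F-G((I+\epsilon B)Z)$$
is nonnegative by (4) and vanishes at $0$. It is differentiable there because the rank is locally constant. Since $\partial G/\partial\sigma_i=1/\tau_i$, setting the derivative to zero gives $WW^T=\alpha^2U\operatorname{diag}(\sigma_i/\tau_i)U^T$. Thus $W$ has the form (3).

The same argument on the right gives $\bar H^0=\alpha^{-1}Q'\operatorname{diag}(\sqrt{\sigma_i/\tau_i})V^T$ with $Q'^TQ'=I$. Hence $Q^T\Phi Q'=\operatorname{diag}(\tau)$. But $\|\Phi Q'\|_F^2\le\sum_{i\le r}\varphi_i^2=\sum_i\tau_i^2$, so $\Phi Q'=Q\operatorname{diag}(\tau)$. This proves (3). ∎

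### A.2 The metrics

For the DEQ, (3) gives
$$\bar H^T\bar H\propto f(|Z|),\qquad f(t)=\frac t{1-\rho t/\|Z\|_F}.\tag{6}$$
For the explicit head, $\bar H^T\bar H\propto|Z|^{4/3}$, and so
$$\operatorname{er}_{\rm EX}\le\Big(\frac{\|Z\|_{4/3}}{\|Z\|_{8/3}}\Big)^{8/3}\le\Big(\frac{\|Z\|_{2/3}}{\|Z\|_*}\Big)^2.\tag{7}$$
The last step compares the slopes of the convex function $t\mapsto\log\|Z\|_{1/t}$ on $[3/8,3/4]$ and $[1,3/2]$.

### A.3 Margins

For $j\ne k$ let $m_{jk}=Z_{kk}-Z_{jk}$, and define
$$m_k=\frac1\kappa\sum_{j\ne k}m_{jk},\quad y_{jk}=m_{jk}-m_k,\quad g_k=\log\Big(\frac1\kappa\sum_{j\ne k}e^{-y_{jk}}\Big)\ge0,\quad \mu_k=m_k-g_k.$$
With $\ell(t)=\log(1+\kappa e^{-t})$ we have $L(Z)=\sum_k\pi_k\ell(\mu_k)$. Let $Y=(y_{jk})$, with zero diagonal. If $SZ=Z$, then
$$Z=S\operatorname{diag}(m)-Y,\qquad Z_{kk}=\tfrac\kappa Km_k,\qquad y_{jk}=-Z_{jk}-Z_{kk}/\kappa,\tag{8}$$
and column $k$ of $Y$ is orthogonal to column $k$ of $S$.

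Suppose $SZ=Z$ and $L(Z)\le\ell(t)$ with $t\ge\Lambda$. Since $\pi_k\ge1/(KR)$, we have $\ell(\mu_k)\le e^{\Lambda-t}/2$. Then $e^{-m_{jk}}\le e^{\ell(\mu_k)}-1\le2\ell(\mu_k)$, so
$$m_{jk}\ge t-\Lambda\quad(j\ne k),\qquad \|Z\|_*\ge\operatorname{tr}Z\ge\kappa(t-\Lambda).\tag{9}$$

Finally, let $p_k$ and $q_k$ be the rows of $U\operatorname{diag}(\sqrt\sigma)$ and $V\operatorname{diag}(\sqrt\sigma)$. Put $u_k=(p_k+q_k)/2$ and $v_k=(p_k-q_k)/2$. Then
$$Z_{jk}=\langle p_j,q_k\rangle,\qquad \operatorname{diag}(\sigma)=\sum_k(u_ku_k^T+v_kv_k^T),\qquad \delta:=\|Z\|_*-\operatorname{tr}Z=2\sum_k\|v_k\|^2.\tag{10}$$

## Appendix B. Proof under balanced setting

For balanced classes and $SZ=Z$, Jensen's inequality gives
$$\ell(\operatorname{tr}Z/\kappa)\le L(Z)\le\log\Big(1+\frac1K\sum_k\sum_{j\ne k}e^{-m_{jk}}\Big).\tag{11}$$
Following [10], let $O$ be block diagonal with blocks $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. If $K$ is odd, include one block $\frac32I_3-\frac12\mathbf 1\mathbf 1^T$. All margins of $O$ are at least $1$, and $\|O\|_*=K$ and $\|O\|_F^2\ge2K-3/2$. In particular, $\rho>\rho_+$ implies $G_{\rm DEQ}(sO)<b$.

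### B.1 Explicit neural networks

The sum $\sum_i\sigma_i(O)^{2/3}$ equals $2^{-1/3}K$ for even $K$, and $2^{-1/3}(K-3)+2(3/2)^{2/3}$ for odd $K$. For $K\ge6$ it is at most $0.97\kappa$.

Let $t=\rho b/\|O\|_{2/3}$, so that $tO$ is feasible. A minimizer then has $L(Z)\le\ell(t)$ and $\|Z\|_{2/3}\le t(0.97\kappa)^{3/2}$. By (1) and (7), for any class sizes,
$$(\mathcal{NC}2_{\rm EX})^2\ge2-2(0.97)^{3/2}\frac{\kappa t}{\|Z\|_*}.\tag{12}$$
In the balanced case, (11) gives $\|Z\|_*\ge\kappa t$. As $2-2(0.97)^{3/2}>0.089>1/16$, Proposition 3.1 follows. ∎

### B.2 Deep Equilibrium Models

The positive part of Theorem 3.2 is the case $\omega=0$ of Appendix C.2. We prove the converse here.

If a minimizer has $\mathcal{NC}2=0$, then by (6) its logits have $\kappa$ equal positive singular values. Since $G(Z)=b$, these equal $s$, and (11) gives $L^\star\ge\ell(s)$. By (5), it suffices to find $Z'$ with $L(Z')\le\ell(s)$ and $G(Z')<b$.

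*Case 1.* Put $B=e_1e_2^T+e_2e_1^T$, $z=e_1+e_2$, $\eta=4s^2/K^3$, and
$$Z'=sS(I-B)S+\eta S\succeq0.$$
Its margins are $\eta+s(1+B_{jk}+(z_k-z_j)/K)$. The mean of $e^{-m_{jk}}$ over ordered pairs is therefore at most
$$e^{-s-\eta}\Big(1+\tfrac4K\big(\cosh(s/K)-1\big)\Big)\le e^{-s}.$$
So $L(Z')\le\ell(s)$ by (11). The matrix $S(I-B)S$ has trace $\kappa+2/K$ and squared Frobenius norm $K+1+4/K^2$. Using $\sqrt{K+1}-\sqrt{K-1}\ge K^{-1/2}$, we obtain
$$G(Z')-b\le\frac{2s}K+\frac{4s^2}{K^2}-\frac{\rho s}{\sqrt K}<0.$$

*Case 2.* Take $Z'=sO$.

*Case 3.* Let $J$ be the symmetric part of $(e_1-e_2)(e_3-e_4)^T$, scaled so that $\|J\|_F=1$. Take $Z'=(s+\eta)S+\epsilon J$, where $e^\eta$ is the mean of $e^{\epsilon J_{jk}}$ over ordered pairs $j\ne k$. Then $L(Z')\le\ell(s)$ by (11), and $\eta=\epsilon^2/(2K\kappa)+O(\epsilon^3)$. For small $\epsilon$ we have $Z'\succeq0$ and
$$G(Z')-b=\frac{\epsilon^2}{2s}\Big(\frac b{K\kappa}-\frac\rho{\sqrt\kappa}\Big)+O(\epsilon^3)<0.\qquad∎$$

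## Appendix C. Proof under imbalanced setting

In C.1 and C.2, $Z$ is the logit matrix of a DEQ minimizer in the collapse regime. We write $T=10$ in case (a) and $T=T_x$ in case (b). In both cases $\rho\le1/2$.

### C.1 Lower bound of the loss function

**A reference solution.** For $0<\lambda<\min_k\pi_k$, set
$$\theta_k=\lambda/\pi_k,\qquad \mu_k^0=\log\frac{\kappa(1-\theta_k)}{\theta_k},\qquad Z^0=S\operatorname{diag}(\mu^0).$$
The loss $L(Z^0)=-\sum_k\pi_k\log(1-\theta_k)$ increases from $0$ to $\infty$ with $\lambda$. Choose $\lambda$ so that $L(Z^0)=L^\star$. Then $G(Z)\le G(Z^0)$ by (5).

Let $s_0$, $\omega_0$ and $M$ be the mean, standard deviation and maximum of the $\mu_k^0$. From $K\lambda\le L^\star\le\ell(s)\le\kappa e^{-s}$ we get $\theta_k\le KRe^{-s}\le1/2$. Thus $\mu^0_k$ is a function of $\log\pi_k$ with derivative in $[1,2]$. Also $M\ge s$, because $\ell(M)\le L^\star$. It follows that
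$$\omega\le\omega_0\le2\omega,\qquad M\ge T,\qquad s_0\ge\min_k\mu_k^0\ge M-2\log R\ge(1-2/T)M,\qquad \omega_0\le s_0.\tag{13}$$

Put $P_0=Z^0S\succeq0$ and $z=S\mu^0/\sqrt K$. Then $Z^0(Z^0)^T=P_0^2+zz^T$ and $\|z\|=\omega_0$. Factor $Z^0=P_0^{1/2}(P_0^{-1/2}Z^0)$, with inverses taken on $\mathbf 1^\perp$. This gives $\|Z^0\|_*\le\operatorname{tr}P_0+\frac12z^TP_0^{-1}z$, and hence
$$\delta_0:=\|Z^0\|_*-\kappa s_0\le\frac{\omega_0^2}{2\min_k\mu_k^0}\le\frac{\omega_0^2}{s_0}.\tag{14}$$

**Consequences of the constraint.** Write $\Delta=Z-Z^0$, $\xi=\|\Delta\|_F$ and $F=\|Z\|_*-\kappa s_0=\operatorname{tr}\Delta+\delta$. The inequality $G(Z)\le G(Z^0)$ reads $F\le\delta_0+\rho(\|Z\|_F-\|Z^0\|_F)$. In particular,
$$F\le\delta_0+\rho\xi.\tag{15}$$

**Consequences of the loss.** Put $d_k=\mu_k-\mu_k^0$ and $\beta_k=2\log\cosh(d_k/2)$. The function $\theta\mapsto\theta^{-1}\log(1+\theta t)$ is nonincreasing, and $\theta_k\le1/2$. Therefore
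$$0=\frac{L(Z)-L(Z^0)}\lambda=\sum_k\frac{\log(1+\theta_k(e^{-d_k}-1))}{\theta_k}\ge\sum_k(\beta_k-d_k).$$
Define $\gamma_k=\beta_k+g_k+2\|v_k\|^2$. Since $\operatorname{tr}\Delta=\frac\kappa K\sum_k(d_k+g_k)$, we obtain
$$0\le\Gamma:=\sum_k\gamma_k\le\tfrac K\kappa F.\tag{16}$$

We can now refine (15). We have $\|Z^0\|_F\ge s_0\sqrt\kappa$ and $\langle Z^0,\Delta\rangle\le s_0F+\sqrt\kappa\,\omega_0\xi$. Inserting these in $\|Z\|_F-\|Z^0\|_F\le(2\langle Z^0,\Delta\rangle+\xi^2)/(2\|Z^0\|_F)$ gives
$$\Big(1-\frac\rho{\sqrt\kappa}\Big)F\le\delta_0+\frac{\rho\,\omega_0\xi}{s_0}+\frac{\rho\,\xi^2}{2s_0\sqrt\kappa}.\tag{17}$$

It remains to bound $\xi$ in terms of $\Gamma$.

**Lemma C.1.** *For every $B\ge0$ and every $k$,*
$$\sum_{j\ne k}y_{jk}^2\le\kappa(2+B)g_k+\sum_{j\ne k}(y_{jk}+g_k)(y_{jk}-B)_+.$$

*Proof.* Let $\psi(t)=e^{-t}-1+t$. Then $t^2\le(2+t_+)\psi(t)$. For $t\le0$ this is Taylor's inequality, and for $t\ge0$ it is equivalent to $(2+t)e^{-t}\ge2-t$. Also $\psi(t)\le t$ for $t\ge0$. Hence
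$$t^2\le(2+B+g_k)\psi(t)+t(t-B-g_k)_+.$$
Sum this over $t=y_{jk}+g_k$, using $\sum\psi(t)=\kappa g_k$ and $\sum t^2=\sum_jy_{jk}^2+\kappa g_k^2$. ∎

**Lemma C.2.** *We have $\xi^2\le A_1\Gamma+A_2\Gamma^2$ for each of the following choices, where $0<\epsilon<1$ is arbitrary:*
$$A_1=K(2M+8),\qquad A_2=4K+1;\tag{18}$$
$$A_1=\frac{K(1+\epsilon)^2(M+4)+40M\epsilon^{-2}+4}{1-\epsilon},\qquad A_2=\frac{1+400\epsilon^{-5}}{1-\epsilon}.\tag{19}$$

*Proof.* Comparing derivatives shows $\log\cosh t\ge\sqrt{1+t^2}-1$. Thus $d_k^2\le\beta_k^2+4\beta_k$ and $|d_k|\le\beta_k+2$. It follows that $(d_k+g_k)^2\le\gamma_k^2+4\gamma_k$. By (8),
$$\|m-\mu^0\|^2\le\Gamma^2+4\Gamma,\qquad \xi^2\le\Gamma^2+4\Gamma+\|Y\|_F^2.\tag{20}$$
Next, $\|u_k\|^2=Z_{kk}+\|v_k\|^2\le M+2+\gamma_k-\|v_k\|^2$. Therefore
$$\max(\|p_k\|,\|q_k\|)\le\|u_k\|+\|v_k\|\le\sqrt{M+2}+\sqrt{2\gamma_k}.\tag{21}$$

By (8) and (21), every $y_{jk}$ is at most $B=\frac K\kappa(2M+4+4\Gamma)$. Lemma C.1 gives $\|Y\|_F^2\le K(2M+6+4\Gamma)\Gamma$. With (20), this proves (18).

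For (19), call $k$ *heavy* if $2\gamma_k>\epsilon^2(M+2)$, and *light* otherwise. By (21), $\|p_k\|^2$ and $\|q_k\|^2$ are at most $8\gamma_k/\epsilon^2$ for heavy $k$, and at most $(1+\epsilon)^2(M+2)$ for light $k$. Set $B=\frac K\kappa(1+\epsilon)^2(M+2)$.

For a heavy column $k$, use $\sum_jy_{jk}^2\le\sum_jZ_{jk}^2\le\sigma_1\|q_k\|^2$.

For a light column $k$, use Lemma C.1. Here $g_k\le B$, and $y_{jk}>B$ is possible only when $j$ is heavy. In that event $-Z_{jk}\ge y_{jk}-B/K\ge y_{jk}/2$, so
$$(y_{jk}+g_k)(y_{jk}-B)\le y_{jk}^2\le4Z_{jk}^2.$$
Since $\sum_kZ_{jk}^2\le\sigma_1\|p_j\|^2$, summing over all columns gives
$$\|Y\|_F^2\le K(1+\epsilon)^2(M+4)\Gamma+40\epsilon^{-2}\sigma_1\Gamma.$$
Finally, $\sigma_1\le M+\xi$ and $40\epsilon^{-2}\xi\Gamma\le\epsilon\xi^2+400\epsilon^{-5}\Gamma^2$. With (20), this proves (19). ∎

### C.2 $\mathcal{NC}$ analysis in the collapse regime

Insert (16) in Lemma C.2. Bound the linear term by (17) and the quadratic term by (15). Using (13), (14), $A_1\le CKs_0$, $A_2\le CK$ and $\rho\le2/\sqrt K$, we get
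$$\xi^2\le\chi\,\xi^2+C\big(K\omega_0^2+\sqrt K\,\omega_0\xi\big),\qquad \chi=\frac K\kappa\cdot\frac{A_1\rho}{2s_0(\sqrt\kappa-\rho)}+A_2\Big(\frac{K\rho}\kappa\Big)^2.$$
By (13), $(M+4)/s_0\le(T+4)/(T-2)$.

In case (a), use (18). Here $K/\kappa\le3/2$ and $K\rho/(\sqrt\kappa-\rho)\le0.22$, so
$$\chi\le\tfrac32\cdot\tfrac74\cdot0.22+\tfrac{13}3\cdot\tfrac94\cdot\tfrac1{36}<0.85.$$

In case (b), use (19). As $K\to\infty$ with $\epsilon$ fixed, uniformly in the other parameters,
$$\chi\le\frac x2\cdot\frac{(1+\epsilon)^2}{1-\epsilon}\cdot\frac{T+4}{T-2}+o(1).$$
Since $x<2$, we can fix $\epsilon$, then $T_x$, then $K_x$, so that $\chi\le(2+x)/4<1$.

In both cases $\xi\le C\sqrt K\omega_0$. Together with (16) and (17), this gives
$$\|Z-s_0S\|_F\le C\sqrt K\,\omega_0,\qquad \delta\le\Gamma\le C\omega_0^2/s_0.\tag{22}$$
Also $0.8s\le s_0\le2s$, by (13) and $\kappa s\ge G(Z)\ge\|Z\|_*/2\ge\kappa s_0/2$.

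**Balanced classes.** Here $\omega_0=0$, so $Z=s_0S$. The equation $G(Z)=b$ gives $s_0=s$. Formula (3) now yields the positive part of Theorem 3.2.

**Upper bound on $\mathcal{NC}2$.** Since $Z$ has rank at most $\kappa$, we have $\|Z\|_F\ge\|Z\|_*/\sqrt\kappa\ge s_0\sqrt\kappa$. On $[0,\|Z\|_F]$, the function $f(t)-t$ from (6) is $6\rho$-Lipschitz. By (22) and the facts in Appendix A,
$$\|f(|Z|)-f(s_0)S\|_F\le C\sqrt K\omega_0.$$
As $f(s_0)\ge s_0$, normalizing gives $\mathcal{NC}2\le C\omega/s$.

**Lower bound on $\mathcal{NC}2$.** We estimate the diagonal of $f(|Z|)$ in Euclidean norm, in three steps.

- The matrix $f(|Z|)-|Z|$ is within $C\rho\sqrt K\omega_0\le C\omega_0$ of a multiple of $S$.
- We have $|Z|_{kk}-Z_{kk}=-2\langle v_k,q_k\rangle$. The squares sum to at most $2\delta\max_k\|q_k\|^2\le C\omega_0^2$, by (21) and (22).
- The diagonal of $Z$ is within $C\omega_0$ of $\frac\kappa K\mu^0$, by (20) and (22).

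So the diagonal of $f(|Z|)$ is within $C\omega_0$ of $\frac\kappa K\mu^0$ plus a constant vector. Every multiple of $S$ has constant diagonal, and is therefore at distance at least $(\kappa/\sqrt K-C)\omega_0$ from $f(|Z|)$. Dividing by $\|f(|Z|)\|_F\le Cs\sqrt K$ gives $\mathcal{NC}2\ge c\,\omega/s$ for $K\ge C$.

**$\mathcal{NC}3$.** Put $a_i=\rho\sigma_i/\|Z\|_F\le1/2$. By (3), $\langle W^T,\bar H\rangle=\|Z\|_*-\delta$ and
$$\|W\|_F^2\|\bar H\|_F^2=\|Z\|_*^2+\frac12\sum_{i,j}\frac{\sigma_i\sigma_j(a_i-a_j)^2}{(1-a_i)(1-a_j)}\le\|Z\|_*^2\Big(1+\frac{4\rho^2\sum_{i\le\kappa}(\sigma_i-s_0)^2}{\|Z\|_F^2}\Big).$$
Mirsky's inequality and (22) give
$$(\mathcal{NC}3)^2\le\frac{2\delta}{\|Z\|_*}+\frac{C\rho^2\omega_0^2}{s_0^2}\le\frac{C\omega^2}{Ks^2}.$$

### C.3 The remaining claims of Theorem 4.1

An explicit minimizer has $G_{\rm DEQ}(Z)\le\|Z\|_{2/3}=\rho b<b$, so (5) gives the strict inequality between the optimal losses. Property $\mathcal{NC}1$ is part of Proposition 2.1. The bound on $\liminf\mathcal{NC}2_{\rm EX}$ follows from (12) and (9), since $t\to\infty$ with $s$.

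Suppose $\rho>\rho_+$. Then $(1+\eta)sO$ is feasible for the DEQ, for some $\eta>0$ independent of $s$. The matrices $Z/s$ are bounded. By (9), each of their limit points has nuclear norm at least $(1+\eta)\kappa$. If $\mathcal{NC}2\to0$ along a sequence, then by (6) some limit point has $\kappa$ equal positive singular values. Since $G(Z/s)=\kappa-\rho\sqrt\kappa$, these all equal $1$, a contradiction. ∎

### C.4 Proof of Theorem 4.2

**Explicit neural networks.** Let $d=\lceil16\log K\rceil$. There are unit vectors $x_1,\dots,x_K\in\mathbb R^d$ with pairwise inner products at most $1/2$. Indeed, for normalized random sign vectors, each pair fails with probability at most $e^{-d/8}$ by Hoeffding's inequality.

Given a minimizer $Z$ with mean margins $m_k$, define
$$Z'_{jk}=\sqrt{(m_j)_+(m_k)_+}\;\big\langle(\sqrt2x_j,1),(\sqrt2x_k,-1)\big\rangle.$$
Its diagonal entries are $(m_k)_+\ge\mu_k$, and its other entries are nonpositive. So $L(Z')\le L(Z)$. Its rank is at most $d+1$, and (8) gives $\|Z'\|_*\le3\sum_k(m_k)_+\le6\|Z\|_*$. By (5) and Hölder's inequality,
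$$\|Z\|_{2/3}\le\|Z'\|_{2/3}\le6\sqrt{d+1}\,\|Z\|_*.$$
Now (7) proves part 1.

**Deep Equilibrium Models.** We adapt the polynomial method for spherical codes [17] to vectors of unequal length; see [18] for a related bound on negative inner products. Constants now depend only on $\rho$.

Choose $\epsilon>0$ and $\zeta>1$ such that $c_1=\zeta\sqrt{1+\epsilon}$ satisfies $c_1\rho<1$. Choose an odd $n\ge3$ such that
$$z^2+\epsilon z^n\le1+\epsilon\qquad\text{for all }z\le1.\tag{23}$$
Any odd $n$ with $\epsilon(1+\epsilon)^{(n-2)/2}\ge1$ works. If $\rho<\sqrt3/2$, we may take $\epsilon=1/3$ and $n=3$, because $z^3+3z^2-4=(z-1)(z+2)^2$.

Divide the optimal logits by $s-\Lambda$ and call the result $Z$. By (9), all its margins are at least $1$, and
$$\kappa\le\operatorname{tr}Z\le\|Z\|_*\le\kappa+\rho\|Z\|_F+2\kappa\Lambda/s.\tag{24}$$
In particular $\|Z\|_*\le2\kappa/(1-\rho)$.

Let $P$ be the Gram matrix of the vectors $u_k$ in (10), and put $\eta_k=P_{kk}-1$. For $j\ne k$,
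$$\|u_j-u_k\|^2\ge\langle p_j-p_k,q_j-q_k\rangle=m_{jk}+m_{kj}\ge2,$$
so $P_{jk}\le(\eta_j+\eta_k)/2$. The entries of the principal submatrix indexed by $\{k:\eta_k<0\}$ have nonnegative sum. Hence the negative $\eta_k$ sum to at least $-1$, and
$$\sum_k(\eta_k)_+\le\operatorname{tr}P-\kappa.$$

Let $I$ be a set of $a$ indices on which $\eta_k\le t$, where $t>0$. By the Schur product theorem, $\sum_{j,k\in I}P_{jk}^n\ge0$. Apply (23) to $z=P_{jk}/t$ off the diagonal, and use $P_{kk}/t\le1+1/t$ on it. This gives
$$\|P_I\|_F^2\le(1+\epsilon)t^2\big[a(a-1)+a(1+1/t)^n\big]\le(1+\epsilon)\big[a^2t^2+2^na(t+t^{2-n})\big].\tag{25}$$

Set $t_i=\zeta^iK^{-1/n}$. Partition the indices into $I_0=\{k:\eta_k\le t_0\}$ and $I_i=\{k:t_{i-1}<\eta_k\le t_i\}$ for $i\ge1$, of sizes $a_i$. Since $\eta_k\le CK$, only $O(\log K)$ of these sets are nonempty. We have
$$\sum_ia_it_i\le K^{1-1/n}+\zeta(\operatorname{tr}P-\kappa),\qquad \sum_i\sqrt{a_it_i}\le C\sqrt{K\log K},\qquad \sum_i\sqrt{a_it_i^{2-n}}\le CK^{1-1/n}.$$
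The second bound is Cauchy–Schwarz, and the third sums a geometric series. Since $\|P\|_F=\|\sum_ku_ku_k^T\|_F\le\sum_i\|P_{I_i}\|_F$, inequality (25) yields
$$\|P\|_F\le c_1(\operatorname{tr}P-\kappa)+CK^{1-1/n}.$$
By (10) and $c_1\ge1$,
$$\|Z\|_F\le\|P\|_F+\|Z\|_*-\operatorname{tr}P\le c_1(\|Z\|_*-\kappa)+CK^{1-1/n}.$$
Combining this with (24) and $c_1\rho<1$ gives
$$\|Z\|_F\le CK\big(K^{-1/n}+\Lambda/s\big).$$

Finally, $\operatorname{tr}Z=\operatorname{tr}(ZS)\le(\|Z\|_*\operatorname{tr}(S|Z|))^{1/2}$ by Cauchy–Schwarz, so $\operatorname{tr}(S|Z|)\ge(1-\rho)\kappa/2$. Since $t\le f(t)\le t/(1-\rho)$ in (6),
$$\sqrt{\operatorname{er}_{\rm DEQ}}\ge\frac{(1-\rho)\operatorname{tr}(S|Z|)}{\|Z\|_F}\ge\frac c{K^{-1/n}+\Lambda/s}.$$
This is part 2, with $a_\rho=2/n$. ∎
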